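# A SHORT CONVERGENCE PROOF FOR A FIXED POINT METHOD FOR THE MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subramanian studied a regularized projection iteration for the linear complementarity problem with a positive semidefinite matrix. Under conditions on the step sizes and regularization parameters, his theorem says that the iterates are bounded exactly when a solution exists, and that their weighted means then converge to a solution. We derive the whole theorem, under weaker conditions on the parameters, from one telescoping inequality that needs no prior bound on the iterates. The argument extends to continuous monotone maps of at most linear growth.

## § 1. Introduction

Given $F:\mathbb R^d_+\to\mathbb R^d$, the complementarity problem NLCP$(F)$ asks for a vector $z$ with

$$z\ge 0,\qquad F(z)\ge 0,\qquad \langle F(z),z\rangle=0 .$$

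For $F(x)=Mx+q$ it is denoted by LCP$(M,q)$. The map $F$ is monotone if $\langle F(x)-F(u),x-u\rangle\ge0$ for all $x,u\ge 0$. This holds for $Mx+q$ when $M$ is positive semidefinite, by which we mean $\langle Mx,x\rangle\ge0$ for all $x$. Symmetry is not assumed.

The principal result of [Subramanian, 1988], Theorem 2.7 there, treats projection steps of size $\alpha_n$ for the regularized maps $Mx+q+\varepsilon_nx$. For positive semidefinite $M$ and suitable parameters, it states that solvability is equivalent to boundedness of the iterates and implies convergence of their weighted means to a solution. The original proof obtains boundedness by an induction on a specially chosen ball. For convergence it follows [Baillon, 1975], projecting the iterates onto the solution set and showing that the projections form a Cauchy sequence.

We know of no later proof written for this theorem. The shortest route that we can assemble from the literature adapts the ergodic argument of [Bruck, 1977] and [Passty, 1979]; see also the survey [Peypouquet and Sorin, 2010]. For explicit steps that argument assumes a condition such as $\sum\alpha_n^2\|F(x^n)\|^2<\infty$, which is not given here. Related work on averaged regularized steps assumes a compact feasible set [Lampariello, Priori and Sagratella, 2021]. On the orthant, the adapted argument has four parts:

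1. a bound on the iterates, from a discrete Gronwall lemma such as that of [Robbins and Siegmund, 1971];
2. an estimate for the means, with constants depending on a bound for the iterates;
3. the device of [Minty, 1962], to identify limit points of the means as solutions;
4. the argument of [Opial, 1967], to show that there is only one limit point.

Our purpose is to shorten this route as well. The regularization term, usually estimated as one more error, in fact cancels the part of the step error that depends on the iterate. As a result, parts 1 and 2 are replaced by a single inequality, valid whether or not the iterates are bounded or a solution exists. Part 3 is unnecessary because $\langle Mx,x\rangle$ is convex. Part 4 is kept and written out in a few lines. No result from the cited papers is assumed.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\|M\|$ is the operator norm. Vector inequalities and the positive part $v_+$ are taken coordinatewise, and $e^i$ is the $i$-th unit vector. Comparing coordinates shows that

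$$\|v_+-u\|\le\|v-u\|\qquad\text{whenever } u\ge0. \tag{1.1}$$

## § 2. The Fixed Point Iteration

In this section $F(x)=Mx+q$.

**2.1. Definition.** *Sequences $\{\alpha_n\}$, $\{\varepsilon_n\}$ of positive numbers are admissible if*

$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad \sum_{n=1}^\infty\alpha_n\varepsilon_n<\infty,\qquad 2(1+\|M\|)^2\alpha_n\le\varepsilon_n\le1\quad(n\ge1). \tag{2.1}$$

*Given such sequences and any $x^1\ge0$, the iterates $x^n$ and their means $y^n$ are*

$$x^{n+1}=\{x^n-\alpha_n(F(x^n)+\varepsilon_nx^n)\}_+,\qquad y^n=\frac1{S_n}\sum_{j=1}^n\alpha_jx^j,\qquad S_n=\sum_{j=1}^n\alpha_j. \tag{2.2}$$

The following inequality is the only estimate on the iteration that we need.

**2.2. Proposition.** *Assume (2.1) and (2.2), and put*

$$V_n(u)=\|x^n-u\|^2+(\|u\|^2+\|q\|^2)\sum_{j\ge n}\alpha_j\varepsilon_j .$$

*Then for all $u\ge0$ and $n\ge 1$,*

$$2\alpha_n\langle F(x^n),x^n-u\rangle\le V_n(u)-V_{n+1}(u). \tag{2.3}$$

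*Proof.* Write $x,\alpha,\varepsilon$ for $x^n,\alpha_n,\varepsilon_n$, and let $g=F(x)+\varepsilon x$. Since $\|g\|\le(1+\|M\|)(\|x\|+\|q\|)$, condition (2.1) gives $\alpha\|g\|^2\le\varepsilon(\|x\|^2+\|q\|^2)$. By (1.1),

$$\begin{aligned}
\|x^{n+1}-u\|^2&\le\|x-u\|^2-2\alpha\langle g,x-u\rangle+\alpha^2\|g\|^2\\
&\le\|x-u\|^2-2\alpha\langle F(x),x-u\rangle+\alpha\varepsilon\bigl(2\langle x,u\rangle-\|x\|^2+\|q\|^2\bigr).
\end{aligned}$$

Now use $2\langle x,u\rangle-\|x\|^2\le\|u\|^2$. ∎

**2.3. Theorem.** *Let $M$ be positive semidefinite and assume (2.1) and (2.2). Then* LCP$(M,q)$ *has a solution if and only if $\{x^n\}$ is bounded. In that case $y^n$ converges to a solution. Otherwise $\|y^n\|\to\infty$.*

*Proof.* (a) *Every limit point of $\{y^n\}$ is a solution.* Fix $u\ge0$. The function $x\mapsto\langle F(x),x-u\rangle$ is convex, being $\langle Mx,x\rangle$ plus an affine function. Summing (2.3) therefore gives

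$$2S_n\langle F(y^n),y^n-u\rangle\le\sum_{j=1}^n2\alpha_j\langle F(x^j),x^j-u\rangle\le V_1(u).$$

As $S_n\to\infty$, any limit point $z$ of $\{y^n\}$ satisfies $z\ge0$ and

$$\langle F(z),z-u\rangle\le0\qquad\text{for all }u\ge0. \tag{2.4}$$

The choices $u=z+e^i$ give $F(z)\ge0$, and $u=0$ then gives $\langle F(z),z\rangle=0$.

In particular, if $\{x^n\}$ is bounded, then so is $\{y^n\}$, and a solution exists. If no solution exists, then $\{y^n\}$ has no limit point, so $\|y^n\|\to\infty$.

(b) *If $z$ is a solution, then $\|x^n-z\|$ converges; in particular $\{x^n\}$ is bounded.* By monotonicity,

$$\langle F(x^n),x^n-z\rangle\ge\langle F(z),x^n-z\rangle=\langle F(z),x^n\rangle\ge0 .$$

By (2.3), the nonnegative sequence $V_n(z)$ is nonincreasing, so it converges. It differs from $\|x^n-z\|^2$ by a term tending to $0$.

(c) *There is at most one limit point of $\{y^n\}$.* Let $z,z'$ be limit points. By (a) and (b),

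$$2\langle x^n,z-z'\rangle=\|x^n-z'\|^2-\|x^n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Since $S_n\to\infty$, so do its weighted means $2\langle y^n,z-z'\rangle$. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$.

Thus, when $\{x^n\}$ is bounded, the bounded sequence $\{y^n\}$ converges, and its limit is a solution by (a). ∎

The original statement is a special case.

**2.4. Corollary** ([Subramanian, 1988, Theorem 2.7]). *Let $M$ be positive semidefinite. Let $\bar\alpha_n,\bar\varepsilon_n>0$ satisfy*

$$\sum\bar\alpha_n=\infty,\quad\sum\bar\alpha_n^2<\infty,\quad\sum\bar\alpha_n\bar\varepsilon_n<\infty,\quad\bar\varepsilon_n\le1,\quad\bar\rho_n:=\bar\alpha_n/\bar\varepsilon_n\downarrow0,$$

*and let $k\ge1$ be the first index with $\sqrt{2\bar\rho_k}+2\bar\rho_k<1/(1+\|M\|)$. Starting from $x^0=0$, put*

$$x^{n+1}=\{(1-\bar\alpha_{n+k}\bar\varepsilon_{n+k})x^n-\bar\alpha_{n+k}(Mx^n+q)\}_+,\qquad y^n=\frac{\sum_{j=1}^n\bar\alpha_{j+k}x^j}{\sum_{j=1}^n\bar\alpha_{j+k}} .$$

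*Then* LCP$(M,q)$ *has a solution if and only if $\{x^n\}$ is bounded, and in that case $y^n$ converges to a solution.*

*Proof.* Take $\alpha_n=\bar\alpha_{n+k}$ and $\varepsilon_n=\bar\varepsilon_{n+k}$. Then $x^1\ge0$ and $2\alpha_n/\varepsilon_n\le2\bar\rho_k<(1+\|M\|)^{-2}$, so (2.1) and (2.2) hold. ∎

**2.5. Remark.** Several of the ideas above are borrowed. Step (c) is the argument of [Opial, 1967], carried over to means in [Brézis and Browder, 1976] and [Passty, 1979]. Telescoping squared distances to locate the limit points of the means is the method of [Bruck, 1977], and the alternative between convergence and $\|y^n\|\to\infty$ is familiar from that ergodic theory. Applying Jensen's inequality to averaged iterates is routine. So is adding the tail of a series to make a sequence monotone; see [Peypouquet and Sorin, 2010, § 2.4].

That regularization can offset the error of an explicit step underlies iterative regularization [Bakushinskii and Polyak, 1974] and the contraction estimate in [Subramanian, 1988, Proposition 2.3]. Our contribution is to express this effect in the form (2.3), for every $u\ge0$ and with an error independent of the iterates, so that one inequality serves all parts of the theorem.

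## § 3. Extension to NLCP(F)

For nonlinear maps the convexity used in step (a) may fail, and Minty's device takes its place.

**3.1. Theorem.** *Let $F:\mathbb R^d_+\to\mathbb R^d$ be continuous and monotone, with $\|F(x)\|\le a\|x\|+b$ for some $a,b\ge0$ and all $x\ge0$. Assume (2.1) with $a$ in place of $\|M\|$, and define $x^n,y^n$ by (2.2) from any $x^1\ge0$. Then the conclusions of Theorem 2.3 hold for* NLCP$(F)$.

*Proof.* The proof of Proposition 2.2 uses only the growth bound on $F$, so (2.3) holds with $b$ in place of $\|q\|$. Monotonicity gives $\langle F(u),x^j-u\rangle\le\langle F(x^j),x^j-u\rangle$, and summing (2.3) yields

$$2S_n\langle F(u),y^n-u\rangle\le V_1(u)\qquad(u\ge0).$$

Hence a limit point $z$ of $\{y^n\}$ satisfies $\langle F(u),z-u\rangle\le0$ for all $u\ge0$. Replace $u$ by $z+s(u-z)$ with $0<s\le1$, divide by $s$, and let $s\downarrow0$. This gives (2.4). From that point on, the proof of Theorem 2.3 uses no property of $F$ other than monotonicity. ∎

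**3.2. Remarks.** 1. A monotone map with Lipschitz constant $L$ satisfies the hypotheses on $F$ with $a=L$ and $b=\|F(0)\|$. This proves the extension stated without proof in [Subramanian, 1988, Remarks 3.4].

2. Condition (2.1) does not require $\alpha_n/\varepsilon_n$ to decrease or to tend to zero. For example, $\varepsilon_n=1/n$ and $\alpha_n=1/(2(1+\|M\|)^2n)$ are admissible, although Corollary 2.4 does not cover them.

## References

[1] Baillon J.-B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris*, **280**, 1975, 1511–1514.

[2] Bakushinskii A. B.; Polyak B. T.: On the solution of variational inequalities, *Soviet Math. Dokl.*, **15**, 1974, 1705–1710.

[3] Brézis H.; Browder F. E.: Nonlinear ergodic theorems, *Bull. Amer. Math. Soc.*, **82**, 1976, 959–961.

[4] Bruck R. E.: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **61**, 1977, 159–164.

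[5] Lampariello L.; Priori G.; Sagratella S.: On the solution of monotone nested variational inequalities, arXiv:2105.13463, 2021.

[6] Minty G. J.: Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29**, 1962, 341–346.

[7] Opial Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73**, 1967, 591–597.

[8] Passty G. B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72**, 1979, 383–390.

[9] Peypouquet J.; Sorin S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.*, **17**, 2010, 1113–1163; section numbers as in arXiv:0905.1270.

[10] Robbins H.; Siegmund D.: A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, New York, 1971, 233–257.

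[11] Subramanian P. K.: Fixed point methods for the complementarity problem, *J. Comput. Math.*, **6**, 1988, 121–130.
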